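# Beyond Support Estimation: The Sharp Second-Order Rate for Precision and Recall under Positive Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall measure the mass that the generated and the real distribution place on each other's support. For bounded supports of positive reach in $\mathbb R^d$, with densities bounded above and below, Kim, Jang, Kim and Yoo gave their metric TopP&R an error bound that decays more slowly than $n^{-1/d}$. We determine how far any metric can improve on this. Fix $d\ge2$, density bounds $0<a<b$, a reach bound and a sufficiently large bounding ball. Observe $n$ real and $n$ generated points, with a known bound $k$ on the number of adversarial replacements in each sample. Put $\Lambda=\log\frac{n^{(d-1)/(d+1)}}{k+1}$. If $\Lambda/(\log\log n)^2\to\infty$, the minimax error for the precision of the generated sample is
$$n^{-2/(d+1)}\exp\Big(-(2+o(1))\sqrt{\tfrac{\kappa\Lambda}{d+1}}\Big),\qquad \kappa=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
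For the population precision, one adds a term of order $n^{-1/2}$. Counting generated points in a support estimated from the real data cannot attain the displayed rate. Moreover, a noise fraction polynomially smaller than the clean error can multiply that error by more than any power of $\log n$.

## 1 Introduction

The fidelity and diversity of a generative model are commonly reported through precision and recall [1, 2]. The usual pipeline estimates the support of one distribution and counts the points of the other sample that fall inside it. TopP&R [3] supplies such a pipeline with a guarantee under adversarial noise. For supports of positive reach and densities bounded above and below, its Theorem 4.2 and Lemma 4.3 state an error of order $h+\rho$. Here $h$ is the bandwidth and $\rho$ the noise fraction, subject to $nh^d\to\infty$ and $nh^{-d}\rho^2\to0$.

Set estimation suggests a better benchmark. From clean data, a smooth support can be recovered with error $n^{-2/(d+1)}$ in volume, and that order is optimal [4, 5]. This leaves three questions: 1) Is precision as hard to estimate as the support? 2) If it is easier, by how much? 3) Does noise enter the optimal error additively?

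We answer them on the class of distributions used in [3], for equal sample sizes and the noise range stated in the abstract. Our contributions are: 1) a lower bound for every metric, built from a hierarchy of nested lenses; 2) an estimator that matches it, including the constant in the second-order exponent; 3) a separation between optimal metrics and support counting; 4) the dependence of this exponent on the noise, which is not additive.

We build on the Chebyshev method for discrete support size [6, 7]. The new difficulty is that no partition into cells is given. The boundary has unknown position and direction, and both bounds must use many scales at once. Appendix E discusses earlier work.

## 2 Background

**Notation.** We write $|A|$ for Lebesgue measure and $\mathcal B(x,t)$ for a closed ball. Let $A^{+t}=\{x:\operatorname{dist}(x,A)\le t\}$ and $A^{-t}=\{x:\mathcal B(x,t)\subset A\}$. For a centrally symmetric set $E$, the set $CE$ is its dilate about its center. Constants $C,c>0$ may change from line to line. They may depend on the fixed model and auxiliary parameters, but never on $n,k,P,Q$ or the scale parameter $\lambda$.

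**Precision and recall.** Let $P$ and $Q$ be the real and generated distributions, and let $S=\operatorname{supp}(P)$. The precision of $Q$ and of a clean sample $Y^0_1,\dots,Y^0_n$ are
$$\theta=Q(S),\qquad \theta^0=\frac1n\sum_{i=1}^n1(Y_i^0\in S).$$
Recall exchanges the roles of $P$ and $Q$, so every result below also holds for recall.

**Reach.** A closed set has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it [8]. Such a set may have convex corners and arbitrarily thin parts.

**Chebyshev polynomials.** Let $\mathsf T_i(v)$ be the Chebyshev polynomial of degree $i$ evaluated at $(a+b-2v)/(b-a)$. Then $|\mathsf T_i|\le1$ on $[a,b]$, and $\max_{[0,b]}|\mathsf T_i|=\mathsf T_i(0)=\cosh(\kappa i)$. We also use Markov's inequality $\|F'\|_\infty\le2D^2\|F\|_\infty$ for polynomials of degree $D$ on $[0,1]$.

## 3 Signed scores for accurate evaluation

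**Overview of the metric.** We give each generated point a real-valued score whose expectation approximates $1_S$. A robust first estimate locates a thin region containing most of the uncertainty. In that region we approximate $1_S$ by a polynomial in local averages of the real density, and estimate the polynomial without bias. Individual scores may lie far outside $[0,1]$, and their errors cancel on averaging.

### 3.1 Polynomial approximation of a support

Call $p$ *locally admissible* if it takes values in $[a,b]$ on a compact set $S\subset\mathcal B(0,1)$ of reach at least $\tau_0$, and vanishes elsewhere. Here $\tau_0$ is a large constant depending only on $d$, and $S$ may be empty. Write $p_I$ for the average of $p$ over a box $I$.

**Proposition 3.1.** *Fix $K\ge2$. For all large $\lambda$, put $L=\lceil\lambda/\kappa\rceil$ and $v_j=e^{-j\lambda(d+1)/2}$. There are polynomials $\Phi_y$ in box averages $p_I$, piecewise constant in $y\in\mathcal B(0,1)$, with the following properties.*

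1. *For every locally admissible $p$, $\int_{\mathcal B(0,1)}|\Phi_y(p)-1_S(y)|\,dy\le e^{-(K-1)\lambda}$.*
2. *The absolute values of the coefficients of $\Phi_y$ sum to at most $e^{C\lambda}$.*
3. *The factors of each monomial split into $K+1$ groups of at most $L$ factors, such that $|I|\ge cv_j$ for every factor $p_I$ in group $j$.*

### 3.2 Choice of the resolution

The following informal calculation explains the constant. Set $r=n^{-2/(d+1)}$. Resolving a boundary layer of thickness $re^{-u}$ requires boxes holding about $e^{-(d+1)u/2}$ expected observations. Each polynomial factor at that scale adds $(d+1)u/2$ to the logarithm of the variance.

Proposition 3.1 uses $1/\kappa$ factors per unit of $u$. Error $re^{-s}$ therefore costs
$$\int_0^s\frac{(d+1)u}{2\kappa}\,du=\frac{(d+1)s^2}{4\kappa}.$$
There are about $nr$ boundary pieces to average over, and the adversary controls $k$ of them. The available budget is thus $\log(nr/(k+1))$.

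## 4 Optimal rate with robustness

Fix $d\ge2$, $0<a<b$ and $\tau>0$. Fix $R$ so large that $\mathcal B(0,R)$ contains two balls of volume $2/(a+b)$ at distance $2\tau$ from each other.

**Assumption 1.** The clean samples $\mathcal X^0$ and $\mathcal Y^0$ are independent, and consist of $n$ IID points from $P$ and $Q$, respectively.

**Assumption 2.** The observed samples $\mathcal X$ and $\mathcal Y$ arise by replacing at most $k$ points in each clean sample. The replacements may depend on all the data.

**Assumption 3.** Each of $P,Q$ has a support of reach at least $\tau$ inside $\mathcal B(0,R)$, and a Lebesgue density with values in $[a,b]$ on that support.

Assumption 3 is Assumptions A3 and A4 of [3] with the constants fixed. Define
$$\mathcal R^0_{n,k}=\inf_{\hat\theta}\sup_{P,Q}\ \mathbb E\sup_{\mathcal X,\mathcal Y}|\hat\theta(\mathcal X,\mathcal Y)-\theta^0|,$$
where the inner supremum runs over all allowed replacements and $\mathbb E$ is an outer expectation if needed. Define $\mathcal R_{n,k}$ in the same way with $\theta$ in place of $\theta^0$. Put
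$$r=n^{-2/(d+1)},\qquad\Lambda=\log\frac{nr}{k+1},\qquad s_*=2\sqrt{\frac{\kappa\Lambda}{d+1}}.$$

**Proposition 4.1.** *Suppose Assumptions 1–3 hold and $k=k_n$ satisfies $\Lambda/(\log\log n)^2\to\infty$. Then*
$$\mathcal R^0_{n,k}=r\,e^{-(1+o(1))s_*}.$$

**Theorem 4.2.** *Under the conditions of Proposition 4.1,*
$$\mathcal R_{n,k}\asymp n^{-1/2}+r\,e^{-(1+o(1))s_*}.$$

In both results, the lower bound $re^{-(1+o(1))s_*}$ holds even when $Q$ is a known uniform distribution and only the real sample is corrupted. Scores in $[0,1]$ are limited to the slower rate $r$.

**Lemma 4.3.** *Under Assumptions 1 and 3, let $\hat\theta=\frac1n\sum_if(Y_i^0;\mathcal X^0)$ with $0\le f\le1$. For large $n$, its worst-case expected error for either target is at least $cr$.*

**Remark 4.4 (clean data).** For $k=0$, Proposition 4.1 reads
$$\mathcal R^0_{n,0}=\Big(n\,e^{(1+o(1))\sqrt{\kappa(d-1)\log n}}\Big)^{-2/(d+1)}.$$
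For $d\le3$ this is $o(n^{-1/2})$, so there is an estimator with $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\theta(1-\theta))$. In dimension three, this conclusion uses the second-order gain. For $d\ge4$, no estimator is uniformly root-$n$ consistent.

**Remark 4.5 (noise is not additive).** Let $k/n\asymp n^{-\gamma}$ with $2/(d+1)<\gamma<1$. This fraction is polynomially smaller than $\mathcal R^0_{n,0}$. Nevertheless $\mathcal R^0_{n,k}/\mathcal R^0_{n,0}\ge e^{c\sqrt{\log n}}$. The same holds for $\mathcal R$ when $d\ge4$.

## 5 Conclusions

Under the geometric assumptions of TopP&R, the best achievable error is smaller than the error of support estimation, by a factor that is subpolynomial in $n$. In the stated noise range we determined the logarithm of this factor asymptotically. Its leading term depends on the density ratio, the dimension and the noise, but not on the reach. Appendix F lists the limitations.

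# Appendix

## A More background on positive reach

Let $S$ have reach at least $\tau$. A *normal pair* $(x,\nu)$ consists of $x\in\partial S$ and a unit vector in the normal cone at $x$. We use the following facts from [8, Section 4] and [9, Section 3].

**(G1)** Every boundary point belongs to a normal pair, and every normal pair satisfies
$$\langle z-x,\nu\rangle\le|z-x|^2/(2\tau)\qquad(z\in S).\tag{1}$$
If $x$ is a nearest point of $S$ to $y\notin S$, then $(y-x)/|y-x|$ is a normal at $x$. The nearest-point map is continuous at distances below $\tau$.

**(G2)** A closed set has reach at least $\tau$ if (1) holds for all its normal pairs. The same conclusion holds if, for all $x,z\in S$, the vector $z-x$ lies within $|z-x|^2/(2\tau)$ of the tangent cone at $x$.

**(G3)** If a linear map $A$ has singular values in $[t,w]$, then $A^{-1}S$ has reach at least $\tau t/w^2$. This follows from (1) and (G2), since $\nu$ transforms into $A^\top\nu/|A^\top\nu|$.

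**(G4)** If $S$ has reach greater than $\tau_0\ge1$, then $S\cap\mathcal B(0,1)$ is empty or has reach at least $\tau_0$. Indeed, intersection with a ball of radius $\tau_0$ preserves reach greater than $\tau_0$ [9, Lemma 3.4]. The unit ball is a countable intersection of such balls, and reach at least $\tau_0$ passes to Hausdorff limits.

**Lemma A.1.** *The following hold.*

1. *Normal pairs satisfy $|\langle x'-x,\nu\rangle|\le C(|x-x'|+|\nu-\nu'|)^2$.*
2. *For $0<t\le w\le C$, the set $\partial S\cap\mathcal B(y,w)$ is covered by $C(w/t)^{d-1}$ balls of radius $t$.*
3. *If $S\subset\mathcal B(0,R)$ and $\ell\le1$, its normal pairs have an $\ell$-net of size at most $C\ell^{1-d}$.*

*Proof.* Part 1 follows by applying (1) at both pairs.

For part 2, split the relevant pairs into boundedly many groups of small constant diameter, and take a normal $\nu_0$ from a group. Within that group, (1) gives $|\langle x'-x,\nu_0\rangle|\le|x'-x|/2$. Projection along $\nu_0$ is therefore bi-Lipschitz on its base points, which gives the bound.

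For part 3, put $z=x+\tau\nu/2$. Adding the two instances of (1) gives $\langle z-z',x-x'\rangle\ge|x-x'|^2/2$. Thus $(x,\nu)\mapsto z$ is bi-Lipschitz. Part 1 gives $|\langle z'-z,\nu\rangle|\le C|z-z'|^2$, so the same projection argument applies to the points $z$. ∎

## B Details and proofs for the lower bounds

Fix $\eta\in(0,1)$ and an integer $K$ with $(1+\eta)^2(1-1/K)\ge1+2\eta$. Put
$$s=(1+\eta)s_*,\qquad\lambda=s/K,\qquad L=\lceil\lambda/\kappa\rceil,\qquad D=\lceil\log n\rceil.$$
The hypothesis on $\Lambda$ gives $\log\log n=o(s)$ and $s\log\log n=o(\Lambda)$.

### B.1 A tree of lenses

Fix a smooth $\phi:\mathbb R^{d-1}\to[0,1]$ supported in $[1/4,3/4]^{d-1}$ and equal to $1$ on $[1/3,2/3]^{d-1}$. Let $\ell_j=\sqrt r\,e^{-j\lambda/2}$ and $t_j=c_0\ell_j^2$, with $c_0$ small in terms of $d$ and $\tau$. Each cell of the grid $\ell_j\mathbb Z^{d-1}\times t_j\mathbb Z$ contains a *lens of level $j$*, namely the corresponding translate of
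$$\{(x,z):0<z<t_j\phi(x/\ell_j)\}.$$

Start with a root lens $B_0$ of level $0$, so that $|B_0|\asymp1/n$. The children of a lens of level $j<K$ are the lenses of the level-$(j+1)$ cells contained in it. They fill a fixed positive fraction of their parent. Hence the leaves have total volume $V_*/n$ with $V_*\ge c$. A *layer* consists of all lenses of the tree with a given level and base height. Level $j$ has at most $2e^{j\lambda}$ layers.

A *pattern* is a function $u$ on $B_0$ such that:

- $u$ is constant on each lens with its children removed;
- $u$ takes values in $[a,b]$ on some lenses of a single layer, and vanishes elsewhere.

Patterns form a compact subset $\mathcal U$ of a finite-dimensional space. The function $V(u)=n|\{u>0\}|$ is continuous on $\mathcal U$ and bounded by $C$.

Call a tuple of points *heavy* if some branch $B_0\supset\dots\supset B_{K-1}$ has at least $(K-j)L$ of the points in $B_j$ for every $j<K$. Let $\mathcal H$ be the span of the functions $u\mapsto\prod_{i=1}^gu(x_i)$, over non-heavy tuples with $0\le g\le D$.

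**Lemma B.1.** *Every $F\in\mathcal H$ satisfies $\sup_{\mathcal U}|F-V|\ge e^{-s}(\log n)^{-C}$.*

*Proof.* Denote the supremum by $\varepsilon$. Take a leaf $B_K$ with ancestors $B_j$, and let $\xi=(\xi_0,\dots,\xi_{K-1})$. Let $u^-(x)=\xi_j$, where $j<K$ is the largest index with $x\in B_j$. Obtain $u^+$ by changing the value on $B_K$ to $b$. Define the polynomial
$$G(\xi)=\sum_{\text{leaves}}\big(F(u^+)-F(u^-)\big).$$
We claim that, for $0\le j\le K$,
$$|G(\xi)-V_*1(j=K)|\le2e^{j\lambda}(2D^2)^{K+1}\varepsilon\quad\text{on }\{0\}^j\times[a,b]^{K-j}.\tag{2}$$

Fix such a $\xi$, put $\xi_K=b$, and fix a layer of level $j$. Switch on its lenses and their descendants independently, with probability $\sigma_i$ at level $i$. Call a lens active if it and all its ancestors of level at least $j$ are on. Let $u(x)=\xi_i$ if the deepest active lens containing $x$ has level $i$, and let $u(x)=0$ if there is none. Then $u\in\mathcal U$.

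Each value $u(x)$ depends on at most one switch per level. So $\mathbb E(F-V)(u)$ has degree at most $D$ in each $\sigma_i$, and it is bounded by $\varepsilon$ on the unit cube. By Markov's inequality, its coefficient of $\sigma_j\cdots\sigma_K$ is at most $(2D^2)^{K+1}\varepsilon$ in absolute value.

For $\mathbb EF$, this coefficient is the sum of the mixed differences in one switch from each level, with all other switches off. A leaf switch has no effect unless all its ancestors down from level $j$ are on. Thus only branches contribute, and each contributes $F(u^+)-F(u^-)$. The function $\mathbb EV$ equals $n\sigma_j$ times the volume of the layer, so it contributes only when $j=K$. Summing over layers proves (2).

Now expand $G$ in the products $\prod_l\mathsf T_{i_l}(\xi_l)$. Every index that occurs satisfies
$$i_j+\dots+i_{K-1}<(K-j)L\quad\text{for some }j<K.$$
Indeed, this holds for the monomials of $G$ by the definition of $\mathcal H$, and it is preserved when exponents decrease.

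Group the indices by the largest such $j$. Membership in group $j$ depends only on $(i_j,\dots,i_{K-1})$. Summing over the other indices at $\xi_0=\dots=\xi_{j-1}=0$ therefore gives a Chebyshev coefficient of $G(0,\dots,0,\xi_j,\dots,\xi_{K-1})$. Such a coefficient is at most $2^K$ times the bound in (2). There are at most $(KL)^K$ of them. In $G(0)$, each is multiplied by
$$\prod_{l\ge j}\cosh(\kappa i_l)\le Ce^{(K-j)\lambda}.$$
Hence $|G(0)|\le(\log n)^Ce^s\varepsilon$. Together with (2) for $j=K$, this gives $V_*\le(\log n)^Ce^s\varepsilon$. ∎

Since $\mathcal H$ contains the constants, Hahn–Banach and the Riesz representation theorem give probability measures $\mu_0,\mu_1$ on $\mathcal U$ such that
$$\mu_0F=\mu_1F\quad(F\in\mathcal H),\qquad\mu_1V-\mu_0V\ge e^{-s}(\log n)^{-C}.\tag{3}$$

### B.2 From patterns to distributions

Let $\bar p=(a+b)/2$. Take balls $\Omega,\Omega'\subset\mathcal B(0,R)$ of volume $1/\bar p$ at distance $2\tau$. Let $Q$ be uniform on $\Omega'$. Inside $\Omega'$, place $N\asymp nr$ root lenses at one height, so that the horizontal projections of their grid cells tile a cube.

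Fix an integer $m_0\ge4b/(b-a)$. For each root lens choose $m_0$ translates in $\Omega$, all disjoint. Given patterns $u_1,\dots,u_N$, define a density equal to

- $u_i$ on root lens $i$;
- $\bar p-u_i/m_0$ on each of its translates;
- $\bar p$ on the rest of $\Omega$, and zero elsewhere.

A root lens and its translates form a *block*. Its probability is $m_0\bar p|B_0|\asymp1/n$, whatever the pattern.

To obtain positive reach, we join the filled lenses by a thin film. Fix a smooth cutoff supported in $(0,1)^{d-1}$ and equal to $1$ on $[1/4,3/4]^{d-1}$. Over root cell $i$, multiply the rescaled cutoff by the base height of the layer used by $u_i$. This defines a function $g_1$ on the cube. Let $g_2$ be $g_1$ plus the profiles of all filled lenses. Both Hessians have norm at most $Cc_0\le1/\tau$. Put
$$S_1=\{(x,z):x\text{ in the cube},\ g_1(x)-n^{-3}\le z\le g_2(x)\}.$$

For $y,y'\in S_1$ and $\sigma\in[0,1]$, the point $y+\sigma(y'-y)$ lies within $\sigma|y-y'|^2/(2\tau)$ of $S_1$. Letting $\sigma\to0$ and using (G2), we see that $S_1$ has reach at least $\tau$. So does $S_1\cup\Omega$.

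Give the film $g_1-n^{-3}\le z\le g_1$ density $a$, and subtract its mass uniformly from $\Omega$. The resulting $P$ satisfies Assumption 3. The film changes the law of the sample by $O(n^{-2})$ in total variation, so we may omit it in the coupling below.

### B.3 Lower bounds in Proposition 4.1 and Theorem 4.2

Under the two hypotheses, draw the patterns IID from $\mu_0$ or from $\mu_1$. Describe an observation in a block by its position in $B_0$ and a label saying which copy contains it. The position is uniform, independently of the pattern. Given the position $x$, each label probability is affine in $u_i(x)$.

Under both hypotheses use the same block assignments, the same positions, the same observations outside the blocks, and the same $\mathcal Y^0$. With probability $1-o(1)$, every block holds at most $D$ observations. Subtuples of a non-heavy tuple are non-heavy. So by (3), the labels in a non-heavy block have the same joint law under both hypotheses, and we take them equal.

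A heavy tuple contains, along some branch, disjoint groups of $L$ points in $B_j$ for $0\le j<K$. There are at most $e^{Cs}$ branches, and $|B_j|/|B_0|=e^{-j\lambda(d+1)/2}$. A block with at most $D$ points is therefore heavy with probability at most
$$e^{Cs}D^{KL}\exp\Big(-\frac{d+1}{4}\lambda LK(K-1)\Big)\le e^{-(1+2\eta-o(1))\Lambda}.$$
The expected number of points in such heavy blocks is at most $DNe^{-(1+\eta)\Lambda}=o(k+1)$. Thus the two real samples differ in at most $k$ points with probability $1-o(1)$.

We have $\theta=\frac{\bar p}{n}\sum_iV(u_i)+O(n^{-3})$. By (3), its two means differ by $\Delta\ge cre^{-s}(\log n)^{-C}$. The variable $\theta^0$ has the same means. Both targets have standard deviation $O(\sqrt{r/n})=o(\Delta)$.

So with probability $1-o(1)$, a single observed dataset is allowed under both hypotheses while the targets differ by at least $\Delta/2$. By the triangle inequality, both minimax risks are at least $\Delta/5$. Since $\eta$ is arbitrary, they are at least $re^{-(1+o(1))s_*}$.

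For the term $n^{-1/2}$, let $P$ be uniform on $\Omega$. Translate $\Omega$ toward $\Omega'$ until the overlap has half its volume. On this translate, let $Q_\pm$ have density $\bar p(1\pm cn^{-1/2})$ on the overlap and $\bar p(1\mp cn^{-1/2})$ elsewhere. The precisions differ by $cn^{-1/2}$, and the sample laws have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal R_{n,k}\ge cn^{-1/2}$. ∎

### B.4 Proof of Lemma 4.3

In Section B.2, choose each pattern independently to be $0$ or $b1_{B_0}$ with equal probability. A block is empty with probability at least $c$, and then the sample carries no information about its pattern. The film is again negligible. Hence some $P$ satisfies $\mathbb E\int_{\Omega'}|f-1_S|\ge cr$.

Put $\bar f=\mathbb Ef$, $\alpha=\int_{\Omega'\cap S}(1-\bar f)$ and $\beta=\int_{\Omega'\setminus S}\bar f$. Since $0\le f\le1$, we have $\alpha,\beta\ge0$ and $\alpha+\beta\ge cr$.

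For uniform $Q$, the bias is $\bar p(\beta-\alpha)$. Now give $Q$ density $b$ on $\Omega'\cap S$ and a constant density on the rest of $\Omega'$. For large $n$ that constant lies in $[a,\bar p]$, so the bias is at most $\bar p(\beta-\alpha)-(b-\bar p)\alpha$. One of the two biases has absolute value at least $c(\alpha+\beta)$. ∎

## C Details and proofs for Section 3

Let $p$ be locally admissible with associated set $S$. In Sections C.1 and C.2, all constants depend only on $d$, and $\tau_0$ is chosen after them.

### C.1 The region around an interior point

For $y\in\operatorname{int}S$, let $h=h(y)\le1$ be its distance to $\partial S$, attained at $y+h\nu$. Since $\mathcal B(y,h)\subset S$, (1) forces $\nu$ to be the normal there. Thus
$$\langle z-y,\nu\rangle\le h+(|z-y|^2+h^2)/\tau_0\qquad(z\in S).\tag{4}$$
Put
$$Z_w=\{z:|z-y|\le w,\ |\langle z-y,\nu\rangle|\le h/2\}.$$
Let $w(y)$ be the largest $w\le\sqrt h$ with $Z_w\subset S$, and let $Z(y)=Z_{w(y)}$. Then $h\le w(y)\le\sqrt h$ and $|Z(y)|\asymp h\,w(y)^{d-1}$.

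**Claim C.1.** *Suppose $w(y)<\sqrt h$, and put $\vartheta=h/(4w(y))$. There is a unit vector $e\perp\nu$ such that*
$$\langle z-y,\nu+\sigma\vartheta e\rangle\le Ch+C|z-y|^2/\tau_0\qquad(z\in S,\ 0\le\sigma\le1).\tag{5}$$

*Proof.* By maximality, $Z(y)$ contains a boundary point $x'$. Write a normal there as $\nu'=\nu\cos\alpha+e\sin\alpha$, with $\alpha\in[0,\pi]$. Applying (1) to $y+h\nu'\in S$ gives the first inequality in
$$3h/4\le\langle x'-y,\nu'\rangle\le h/2+w(y)\sin\alpha.$$
Hence $\sin\alpha\ge\vartheta$, and
$$\nu+\vartheta e=(1-\vartheta\cot\alpha)\nu+(\vartheta/\sin\alpha)\nu'$$
has coefficients in $[0,2]$. Moreover $(\vartheta/\sin\alpha)\langle x'-y,\nu'\rangle\le h$. Combining (4) with (1) at $x'$ proves (5) for $\sigma=1$. Interpolation with (4) gives the rest. ∎

**Lemma C.2.** *For any dimensional constant $A$ and $0<v\le1/2$,*
$$\Big|S\cap\bigcup_{|Z(y)|\le v}AZ(y)\Big|\le Cv^{2/(d+1)}\log(1/v).$$

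*Proof.* Restrict to dyadic ranges $h(y)\asymp h$ and $w(y)\asymp w$. Take a $w$-net of normal pairs of size $Cw^{1-d}$. We claim that at least $ch/w^2$ of its pairs have their base point within $Cw$ of each such $y$. This is immediate if $w(y)=\sqrt{h(y)}$.

Otherwise put $H=C_0w(y)^2/h(y)\le C_0$. Let $x_\sigma$ be the nearest point of $S$ to $z_\sigma=y+H(\nu+\sigma\vartheta e)$. Since $|x_\sigma-z_\sigma|\le|y-z_\sigma|$, (5) gives
$$|x_\sigma-y|^2\le2H\langle x_\sigma-y,\nu+\sigma\vartheta e\rangle\le CHh(y)+\tfrac12|x_\sigma-y|^2.$$
So $|x_\sigma-y|\le C\sqrt{C_0}\,w(y)=4CH\vartheta/\sqrt{C_0}$.

For large $C_0$, it follows that $z_\sigma\notin S$, and that the normals $(z_\sigma-x_\sigma)/|z_\sigma-x_\sigma|$ at $\sigma=0,1$ differ by at least $\vartheta/2$. These normal pairs form a continuous curve. Covering it requires at least $c\vartheta/w\asymp h/w^2$ net points, which proves the claim.

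Double counting now shows that the points $y$ in these ranges are covered by $Cw^{3-d}/h$ balls of radius $w$. By (4), moving a point of $AZ(y)$ a distance $Ch$ in direction $\nu$ takes it outside $S$. So $S\cap AZ(y)$ lies within $Ch$ of $\partial S$. By Lemma A.1, each covering ball accounts for volume at most $Cw^{d-1}h$. The total for these ranges is $Cw^2$.

Finally, $|Z(y)|\le v$ forces $w\le Cv^{1/(d+1)}$. For each $w$ there are $O(\log(2/w))$ ranges of $h$. Summing over dyadic $w$ finishes the proof. ∎

### C.2 A partition of unity from local tests

A *shape* is a triple $(t,w,u)$. Here $t,w$ are dyadic with $w^2\le t\le w\le1$, and $u$ belongs to a fixed maximal $(t/w)$-separated subset of the unit sphere. For each shape, tile space by a grid of boxes with one edge $tu$ and all other edges of length $w$. Keep the boxes that meet $\mathcal B(0,1)$, and regard boxes of different shapes as distinct.

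The *coordinates of a box $E$* identify it with $[0,1]^d$, with last axis $u$. By (G3), $S$ has reach at least $\tau_0$ in these coordinates. The *corners* of $E$ are its $2^d$ translates by $\{\pm2\}^d$. Put $E^+=E+Je_d$, where the integer $J$ is fixed below. We call $E$

- *inner* if $2E\subset S$;
- *exposed* if it is inner and $E^+\not\subset S$;
- *clear* if $5E\subset S$ and $E^+\cap S=\emptyset$.

**Lemma C.3.** *There are $c_1$ and $J$ for which the following hold.*

1. *If every corner of $E$ meets $S$, then $E$ is inner.*
2. *If an inner box of shape $(t,w,u)$ contains $y$, then $t\le2h$, $\operatorname{dist}(\nu,\mathbb Ru)\le Ch/w$, $w\le Cw(y)$ and $E\subset CZ(y)$.*
3. *Let $y\in\operatorname{int}S$, and let $t'$ be dyadic in $(c_1h/2,c_1h]$. For each dyadic $w'\in[t',c_1w(y)]$, some clear box of width $w'$ contains $y$.*
4. *If an exposed box of thickness $t$ contains $y$, then $h\le Ct$.*

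*Proof.* (1) Work in the coordinates of $E$. Suppose $y'\in2E\setminus S$, and let $(x,\nu')$ be its nearest normal pair. Take $z\in S$ in the corner whose signs agree with those of $\nu'$. Then $\langle z-x,\nu'\rangle\ge\langle z-y',\nu'\rangle\ge1/2$, while $|z-x|\le C$. This contradicts inequality (1).

(2) We have $\mathcal B(y,t/2)\subset S$, so $t\le2h$. Also $y+we'/2\in S$ for every unit $e'\perp u$. Inserting these points in (4), and using $w^2\le2h$, gives the bound on $\nu$.

If $w(y)<\sqrt h$, then (5) gives the same bound for $\nu+\vartheta e$. Hence $\vartheta=|\nu\wedge(\nu+\vartheta e)|\le Ch/w$, that is, $w\le Cw(y)$. If $w(y)=\sqrt h$, this follows from $w^2\le2h$. These bounds imply $E\subset CZ(y)$.

(3) Choose $u$ with $|u-\nu|\le t'/w'$, and take the box of shape $(t',w',u)$ containing $y$. For small $c_1$ this is a valid shape and $5E\subset Z(y)$. Since $\langle u,\nu\rangle\ge1/2$, a large $J$ gives $\langle z-y,\nu\rangle\ge3h$ on $E^+$. Also $|z-y|^2\le Ch$ there. By (4), $E^+$ misses $S$.

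(4) Work in the coordinates of $E$. Take $z_0\in E$ with $z_1=z_0+Je_d\notin S$, and let $\nu'$ be the normal pointing from the nearest point of $S$ to $z_1$. By (1), $\langle z-z_1,\nu'\rangle\le1/4$ for all $z\in S$ within distance $20J\sqrt d$ of $z_1$. Taking $z=z_0+\nu'/2$ gives $\nu'_d\ge1/(4J)$. Consequently $y+(J+8J\sqrt d)e_d\notin S$. ∎

Order the boxes so that wider ones come first. Call $E'$ a *rival* of $E$ if it precedes $E$ and each lies in the $C_1$-dilate of the other. A box has boundedly many rivals.

**Lemma C.4.** *Let $C_1$ be large. Suppose $\pi_E\in[0,1]$ equals $1$ on clear boxes and $0$ on boxes that are not exposed. Define*
$$O_E(y)=1_E(y)\,\pi_E\prod_{E'\ni y,\ E'\text{ rival of }E}(1-\pi_{E'}).\tag{6}$$
*Then $\sum_EO_E=1_{\operatorname{int}S}$. If $O_E(y)>0$, then $E\subset CZ(y)$ and $Z(y)\subset CE$.*

*Proof.* Inner boxes lie in $\operatorname{int}S$, so fix an interior point $y$. By Lemma C.3, an exposed box through $y$ has $t\asymp h$ and $\operatorname{dist}(\nu,\mathbb Ru)\le Ch/w$. Thus it and $Z_w$ lie in bounded dilates of each other. In particular, of two exposed boxes through $y$ with comparable widths, the earlier is a rival of the later.

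Let $w_*$ be the largest dyadic number at most $c_1w(y)$. An exposed box through $y$ of width $w<w_*$ has a clear rival through $y$ of width $\max(2w,t')$. So its weight is zero. The remaining exposed boxes through $y$ have widths comparable to $w(y)$, and one of them is clear. Their weights telescope to $1-\prod(1-\pi_E)=1$. ∎

### C.3 Polynomial tests

A box crossed by $\partial S$ can have an average in $(0,a)$, where the Chebyshev error bound fails. We therefore spread the degree over many cells, few of which are crossed.

Divide each box into $m^d$ congruent cells, where $m$ is a large fixed integer. Put $i_0=\lceil\lambda m^{1/2-d}\rceil$ and $\beta_i=\mathsf T_i/\mathsf T_i(0)$. With a complex variable $\zeta$, define
$$\beta(v;\zeta)=1+\sum_{i=1}^{i_0}(\beta_i(v)-\beta_{i-1}(v))\zeta^i,\qquad\omega_B(\zeta)=1-\prod_{I\text{ cell of }B}\beta(p_I;\zeta)^2,$$
$$\pi_E(\zeta)=(\omega_E(\zeta)-\omega_{E^+}(\zeta))^{4d}\prod_{B\text{ corner of }E}\omega_B(\zeta).\tag{7}$$
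Insert (7) in (6) to obtain $O_E(y;\zeta)$. Let $O_E^{[i]}(y)$ be the sum of its coefficients of $\zeta^0,\dots,\zeta^{iL}$. This is a polynomial of degree at most $iL$ in cell averages, with absolute coefficient sum at most $e^{C\lambda}$. If $B$ misses $S$, then $\omega_B\equiv0$. So by Lemma C.3, $O_E^{[i]}$ vanishes unless $E$ is inner.

For the analysis, define $\pi_E$ by (7) at $\zeta=1$, replacing $\omega_B(1)$ by $1$ whenever $B\subset S$. Since $\omega_B(1)\in[0,1]$, these numbers satisfy the hypotheses of Lemma C.4. From now on, $O_E$ denotes the resulting weights. Put
$$\operatorname{osc}(E)=\max_{I\text{ cell of }E}|p_I-p_{I+Je_d}|,\qquad\gamma_E=\operatorname{osc}(E)^{4d}+e^{-dK\lambda}.$$

**Lemma C.5.** *Given $K$ and $\delta>0$, one can fix $m$ so that, for large $\lambda$ and $1\le i\le K+1$,*
$$|O_E^{[i]}(y)-O_E(y)|\le e^{(\delta-i)\lambda}\gamma_E.$$

*Proof.* Let $|\zeta|=e^\kappa$. On $\{0\}\cup[a,b]$, the function $\beta(\cdot;\zeta)$ has supremum and Lipschitz constant at most $C\lambda^3$. This follows from $|\beta_i|\le2e^{-\kappa i}$ on $[a,b]$, Markov's inequality, and $\beta(0;\zeta)=1$. On $[0,b]$, both bounds hold with an extra factor $e^{\kappa i_0}$.

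The expression $O_E(y;\zeta)$ involves a number of factors $\omega_B$ depending only on $d$. By Lemma A.1, in each of their boxes at most $C_dm^{d-1}$ cells meet $\partial S$, with $C_d$ depending only on $d$. All other cells have averages in $\{0\}\cup[a,b]$. Telescoping the difference of products in $\omega_E-\omega_{E^+}$ gives, after enlarging $C_d$,
$$|O_E(y;\zeta)|\le(C\lambda^3)^{C_dm^d}e^{C_d\kappa i_0m^{d-1}}\operatorname{osc}(E)^{4d}\le e^{\delta\lambda/2}\operatorname{osc}(E)^{4d},$$
when $m$, and then $\lambda$, are large. Cauchy's estimate yields
$$|O_E^{[i]}(y)-O_E(y;1)|\le Ce^{(\delta/2-i)\lambda}\operatorname{osc}(E)^{4d}.$$

If $B\subset S$, then $1-\omega_B(1)\le(2e^{-\kappa i_0})^{2m^d}\le Ce^{-2\kappa\lambda\sqrt m}$. For large $m$, this gives $|O_E(y;1)-O_E(y)|\le e^{-(dK+K+1)\lambda}$. ∎

Say that $E$ has *level* $j(E)=j\ge1$ if $v_j<|E|\le v_{j-1}$. Boxes of level at most $K$ have $t\ge e^{-K\lambda}$. So they have $O(\lambda^2)$ possible pairs $(t,w)$ and at most $e^{dK\lambda}$ shapes. The next lemma shows that summing the errors over all directions costs very little.

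**Lemma C.6.** *For a measurable set $V$, we have $\sum|E|\gamma_E\le C\lambda^2|V|$. The sum runs over inner boxes of level at most $K$ with $(E\cup E^+)\cap S\subset V$.*

*Proof.* Boxes of one shape are disjoint subsets of $V$, which handles the term $e^{-dK\lambda}$.

Fix $(t,w)$, the position of a cell $I$ in its box, and $\varepsilon\in(0,b]$. In box coordinates let $\psi=(1_I-1_{I+Je_d})/|I|$. This function has bounded variation and is the last-coordinate derivative of an integrable function.

Take a one-dimensional Schwartz kernel whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Smooth $\psi$ with it at scale $c\varepsilon$ in every coordinate. From the result, subtract its smoothing at scale $1/(c\varepsilon)$ in the last coordinate. We obtain $\tilde\psi$ with $\|\psi-\tilde\psi\|_1\le\varepsilon/(4b)$ and with Fourier support in
$$\{|\xi|\le C/\varepsilon,\ |\xi_d|\ge c\varepsilon\}.$$

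Let $\tilde\psi_u$ be its reflected copy for the shape $(t,w,u)$, scaled to keep its $L^1$ norm. Its frequencies lie within angle $C\varepsilon^{-2}t/w$ of $\pm u$. Each frequency therefore occurs for at most $C\varepsilon^{2-2d}$ directions $u$. With $f=p1_V$, Plancherel's theorem gives
$$\sum_u\|f*\tilde\psi_u\|_2^2\le C\varepsilon^{2-2d}|V|.$$

Suppose a box in the sum has $|p_I-p_{I+Je_d}|\ge\varepsilon$. Translating $\psi$ by at most $c\varepsilon$ in box coordinates changes its integral against $f$ by at most $\varepsilon/4$. So $|f*\tilde\psi_u|\ge\varepsilon/2$ on a set of volume $c\varepsilon^d|E|$. These sets are disjoint for boxes of the same shape. Such boxes therefore have total volume at most $C\varepsilon^{-3d}|V|$.

Integrate against $4d\,\varepsilon^{4d-1}d\varepsilon$, and sum over cell positions and pairs $(t,w)$. ∎

### C.4 Proof of Proposition 3.1

By Lemmas C.3 and C.4, there is $C_2$ such that $E\subset C_2E'$ whenever $E\ni y$ is inner and $O_{E'}(y)>0$. For $j=j(E)\le i\le K$, define recursively
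$$W_E^{[i]}(y)=O_E^{[i-j+2]}(y)\Bigg(1-\sum_{\substack{j(E')\le j-2\\E\subset C_2E'}}W_{E'}^{[j-2]}(y)\Bigg),\qquad\Phi_y=\sum_{j(E)\le K}W_E^{[K]}(y).\tag{8}$$

**Coefficients and factors.** Each point lies in at most $e^{dK\lambda}$ of these boxes, and the recursion has depth at most $K$. This proves property 2.

By induction, a monomial of $W_E^{[i]}$ uses only groups $1,\dots,i+1$. Indeed, the bracket in (8) uses groups $1,\dots,j-1$. The first factor contributes at most $(i-j+2)L$ cells of volume at least $cv_j$, which we place in groups $j,\dots,i+1$. This proves property 3.

**Approximation error.** Put $e_i(E)=\sup_y|W_E^{[i]}(y)-O_E(y)|$. It vanishes unless $E$ is inner. Let $E$ be inner and $y\in E$.

If $O_E(y)>0$, then $|Z(y)|\le Cv_{j-1}$. Every inner box through $y$ then has volume at most $Cv_{j-1}<v_{j-2}$. So the bracket in (8) is exactly $1$.

If $O_E(y)=0$, compare the bracket with the one obtained by replacing each $W_{E'}^{[j-2]}$ by $O_{E'}$. The latter lies in $[0,1]$. It is zero when $|Z(y)|>Cv_{j-2}$, since the sum then contains every box of positive weight at $y$.

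Let $\chi_E$ indicate that $E$ contains a point $y$ with $|Z(y)|\le Cv_{j-2}$. In both cases, Lemma C.5 gives
$$e_i(E)\le e^{(\delta-i+j-2)\lambda}\gamma_E\Bigg(\chi_E+\sum_{\substack{j(E')\le j-2\\E\subset C_2E'}}e_{j-2}(E')\Bigg).$$

Multiply by $|E|$ and sum over inner boxes. For the first term, apply Lemma C.6 to the set in Lemma C.2, whose volume is at most $C\lambda e^{-(j-2)\lambda}$. For $j\le2$, use $V=S$ instead. For each $E'$ in the second term, apply Lemma C.6 with $V=CE'$. Writing
$$\mathcal E_i=e^{i\lambda}\sum_{j(E)\le i}|E|e_i(E),\qquad\mathcal E_{-1}=\mathcal E_0=0,$$
we obtain
$$\mathcal E_i\le C\lambda^3e^{\delta\lambda}\sum_{j=1}^i(1+\mathcal E_{j-2}).$$
With $\delta=1/(4K)$, this yields $\mathcal E_K\le e^{\lambda/2}$ for large $\lambda$.

Boxes of level above $K$ have positive weight only where $|Z(y)|\le Cv_K$. By Lemma C.2, that set has volume at most $C\lambda e^{-K\lambda}$. Since $|\partial S|=0$,
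$$\int|\Phi_y-1_S(y)|\,dy\le(e^{\lambda/2}+C\lambda)e^{-K\lambda}\le e^{-(K-1)\lambda}.\qquad∎$$

## D Details and proofs for the upper bounds

Fix $\eta\in(0,1)$. Choose $K$ with $(1-\eta)(1+15/(K-1))^2<1$, and put
$$s=(1-\eta)s_*,\qquad\lambda=\frac{5s}{K-1},\qquad\varepsilon=re^{-s},\qquad t=\ell^2=re^{4s}.$$
Then $t\to0$, $n\ell^{d+1}=e^{2(d+1)s}$, and $\ell^{1-d}\le nre^{-2s}$. We construct an estimator of $\theta^0$ with risk at most $C\varepsilon$.

### D.1 Locating the uncertain region

The compact sets of reach at least $\tau$ in $\mathcal B(0,R)$ have a Hausdorff $t$-net $\mathcal F$, consisting of such sets, with
$$\log\#\mathcal F\le C\ell^{1-d}\log n.$$

To see this, record a $c\ell$-net of the normal pairs of a set, rounded to precision $(c\ell)^2$. Also record which grid cubes of diameter $\tau/4$ the set meets. Suppose $S,S'$ have the same record, and $z\in S'$ has distance $\delta>0$ from $S$. Then $\delta\le\tau/4$, and $z=x+\delta\nu$ for a normal pair of $S$. Pass to a nearby net pair of $S$, and then to the matching pair $(x',\nu')$ of $S'$. Lemma A.1 and (1) give
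$$\delta/2-C(c\ell)^2\le\langle z-x',\nu'\rangle\le\delta/4+C(c\ell)^2.$$
So $\delta\le t$ for small $c$, and one set per record gives the net.

Round the first $\lfloor n/2\rfloor$ observed real points to a fixed $t$-net of $\mathcal B(0,R)$ of size at most $n^C$. Call $F\in\mathcal F$ *plausible* if at most $k$ rounded points lie outside $F^{+2t}$. Let $\hat S$ be the first plausible set satisfying
$$|\hat S^{-2t}\setminus F^{+3t}|\le\varepsilon\quad\text{for every plausible }F.$$
If there is none, use a fixed member of $\mathcal F$. Put $U=(\partial\hat S)^{+9t}$.

**Lemma D.1.** *With probability at least $1-1/n$ over the clean first half, every allowed corruption gives $|(\hat S\triangle S)\setminus U|\le C\varepsilon$.*

*Proof.* We have $n\varepsilon\gg k+\log\#\mathcal F+\log n$. Chernoff's bound and a union bound give the following event, with the stated probability: whenever $F\in\mathcal F$ and $|S\setminus F^{+3t}|>\varepsilon$, more than $2k$ clean points lie outside $F^{+3t}$. On this event, every plausible $F$ satisfies $|S\setminus F^{+3t}|\le\varepsilon$.

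Take $F_*\in\mathcal F$ within Hausdorff distance $t$ of $S$. It is plausible. Also $F_*^{-2t}\subset S$: moving a point of $F_*\setminus S$ by $2t$ along its normal ray takes it outside $S^{+t}$. So $F_*$ satisfies the selection rule. Consequently
$$|S\setminus\hat S^{+3t}|\le\varepsilon,\qquad|\hat S^{-2t}\setminus S^{+4t}|\le\varepsilon.$$

Let $y\in\hat S^{-9t}\setminus S$. Moving along its normal ray if necessary, we find a point within $6t$ of $y$ at distance at least $6t$ from $S$. So at least a fraction $7^{-d}$ of $\mathcal B(y,7t)$ lies in $\hat S^{-2t}\setminus S^{+4t}$. Fubini's theorem gives $|\hat S^{-9t}\setminus S|\le7^d\varepsilon$. ∎

### D.2 Estimating the score

For now, fix $\hat S\in\mathcal F$ satisfying the conclusion of Lemma D.1. By Lemma A.1, $U$ is covered by $C\ell^{1-d}$ ellipsoids with one semi-axis $C_3t$ and all others $C_4\ell$. Choose $C_3$ large enough that $\tau C_3/C_4^2>\tau_0$. Assign each point of $U$ to one ellipsoid containing it.

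Restrict the density $p$ of $P$ to an ellipsoid and map the ellipsoid affinely to the unit ball, leaving the values of $p$ unchanged. By (G3) and (G4), the result is locally admissible. Proposition 3.1 thus gives polynomials $\Phi_y$ for $y\in U$, with
$$\int_U|\Phi_y-1_S(y)|\,dy\le C\ell^{1-d}\ell^{d+1}e^{-5s}=C\varepsilon.\tag{9}$$
In the original coordinates, a cell in group $j$ satisfies $n|I|\ge c\,e^{(d+1)(4s-j\lambda)/2}$.

Draw $N\sim\operatorname{Poisson}(n/4)$, and use the first $N$ points of the second half of the real sample. If there are too few points, return $0$. This has probability at most $e^{-cn}$. Apart from that event, the clean points used coincide with a Poisson process $\Xi$ of intensity $nP/4$.

For a monomial $\prod_{i=1}^gp_{I_i}$, count the ordered tuples of distinct observations in the ellipsoid whose $i$th entry lies in $I_i$. Divide by $\prod_i(n|I_i|/4)$ and call the result $\hat m$. It is nonnegative and unbiased, with mean at most $b^g$.

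The Mecke formula, Hölder's inequality and the Poisson bound $\|\Xi(I)\|_g\le\mathbb E\Xi(I)+g$ give
$$\mathbb E\hat m^2\le b^g\prod_{i=1}^g\frac{\|g+\Xi(I_i)\|_g}{n|I_i|/4}\le(Cg)^g\prod_{i=1}^g\max\Big(1,\frac1{n|I_i|}\Big).$$
Since $g=O(s)$ and $(K+1)\lambda=5s+2\lambda$, the logarithm of the last expression is at most
$$o(\Lambda)+\frac{(d+1)L}{2}\sum_{j=1}^{K+1}(j\lambda-4s)_+\le o(\Lambda)+\frac{d+1}{4\kappa}(s+3\lambda)^2.$$

Summing over monomials gives an unbiased estimator $\hat\Phi_y$ of $\Phi_y$. By the coefficient bound and the choice of $K$,
$$\mathbb E|\hat\Phi_y|\le e^{Cs},\qquad\mathbb E\hat\Phi_y^2\le e^{(1-\eta)\Lambda}.$$

Put $M=e^{(1-\eta/2)\Lambda}$. On $U$, let $f(y)$ be $\hat\Phi_y$ clipped to $[-M,M]$. Outside $U$, let $f=1_{\hat S}$. Clipping changes each expectation by at most $e^{-\eta\Lambda/2}$, and $|U|\le Ct$. By (9) and Lemma D.1,
$$\Big|\mathbb E\int(f-1_S)\,dQ\Big|\le C\varepsilon.\tag{10}$$

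The estimator $\hat\theta$ is $\frac1n\sum_if(Y_i)$, computed from the observed data and clipped to $[0,1]$.

### D.3 Concentration and adversarial noise

Keep $\hat S$ fixed, and first use clean data in the other steps. Put $x=C_5(k+1)\log n$. Then $Mx/n\le Cre^{-\eta\Lambda/2}\log n$.

Consider independent variables bounded by $Me^{Cs}/n$ whose absolute first moments sum to at most $re^{Cs}$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, their sum deviates from its mean by at most
$$e^{Cs}\big(\sqrt{Mrx/n}+Mx/n\big)=o(\varepsilon).\tag{11}$$

Partition space into cubes $D$ of side $\ell$. Lemma A.1 gives $|D\cap U|\le C\ell^{d+1}\le e^{Cs}/n$. The values of $f$ on $D$ depend only on the points of $\Xi$ within $C\ell$ of $D$. So the cubes split into boundedly many classes, within each of which these values are independent.

Apply (11) to the variables $\int_{D\cap U}(f-1_S)\,dQ$, and also to $\int_{D\cap U}|f-1_S|\,dQ$. With (10), this gives
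$$\Big|\int(f-1_S)\,dQ\Big|\le C\varepsilon,\qquad\int|f-1_S|\,dQ\le re^{Cs}.$$
Conditionally on $\Xi$, apply (11) once more, to $(f-1_S)(Y_i^0)/n$. Altogether, with probability at least $1-Ce^{-x}$,
$$\Big|\frac1n\sum_if(Y_i^0)-\theta^0\Big|\le C\varepsilon.\tag{12}$$

Replacing $k$ points of the second real half changes $f$ only on the parts of $U$ in at most $Ck$ cubes. There are at most $n^{Ck}$ such collections of cubes. By Chernoff's bound, with probability at least $1-e^{-x}$, each collection contains at most $(k+1)e^{Cs}$ clean generated points in $U$. Replacing $k$ generated points changes the average by at most $2Mk/n$. The combined change in (12) is therefore at most
$$M(k+1)e^{Cs}/n=re^{-\eta\Lambda/2+Cs}=o(\varepsilon).$$

It remains to allow the adversary to choose $\hat S$ after seeing all the data. Condition on a clean first half in the event of Lemma D.1. Because the observations were rounded, corruptions can produce at most $n^{Ck}$ different sets $\hat S$. This list is independent of $\Xi$ and $\mathcal Y^0$. For large $C_5$, a union bound makes the preceding estimates hold for the whole list, except with probability $O(1/n)$.

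The error is always at most $1$, and $1/n=o(\varepsilon)$. Averaging over $N$ removes the randomization without increasing the risk. Hence
$$\mathcal R^0_{n,k}\le Cre^{-(1-\eta)s_*}$$
for every $\eta\in(0,1)$ and all large $n$. Since $\mathbb E|\theta^0-\theta|\le n^{-1/2}$, this and Appendix B prove Proposition 4.1 and Theorem 4.2. ∎

## E Related Work

**Precision and recall.** The target and the noise model come from TopP&R [3], building on [1, 2]. Sykes et al. [10] give upper bounds for precision–recall curves at finite slopes under Sobolev assumptions. Their bounds do not cover the extreme value $Q(\operatorname{supp}P)$. Lemma 4.3 applies to the improved precision of [2]. TopP&R also filters the generated points, so it is covered by the general lower bounds but not by that lemma.

**Support and volume estimation.** The rate $n^{-2/(d+1)}$ is classical for convex or smooth supports [4, 5]. Under uniform sampling, volume can be estimated at the faster rate $n^{-(d+3)/(2d+2)}$ [5, 11, 12]. Gayraud [11] also treats an unknown sampling density by kernel estimation. Remark 2 of [5] observes that its correction falls back to the plug-in rate under nonuniform sampling. Here the densities need only be measurable and bounded above and below.

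**Polynomial methods.** Chebyshev estimators and moment matching for discrete support size are due to Wu and Yang [6]. The duality used in (3) appears earlier in functional estimation [13]. The closest result is that of Eden et al. [7]. With probabilities known up to a constant factor on a domain of size $N$, they obtain sample complexity $N^{1-\Theta(1/\log(1/\varepsilon))}$ for error $\varepsilon N$, up to a factor $\log(1/\varepsilon)$. That is a single-scale counterpart of the tradeoff in Section 3.2. It does not involve an unknown geometry or identify the constant in the exponent.

**Other borrowed ideas.** Random switching followed by Markov's inequality is the symmetrization method of [14]. Nets of normal pairs follow Dudley [15]. The sets $Z(y)$ and Lemma C.2 are modeled on Macbeath regions and the wet-part bound for convex bodies [16]. Truncating a product of increments by total degree follows Smolyak [17]. Lemma C.6 uses the directional orthogonality familiar from curvelets [18].

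## F Limitations

The results are asymptotic in fixed dimension, with equal sample sizes. They do not cover noise counts near or above $n^{(d-1)/(d+1)}$. For $d\ge4$, they do cover every noise level allowed in [3]. The estimator uses $a,b,\tau,R$ and $k$, and it searches a very large finite family, so it is not proposed as a practical replacement for TopP&R. Finally, the hard supports contain thin films, which the assumptions of [3] permit. If the complement is also required to have positive reach, the upper bounds remain valid, but we do not know the sharp constant.
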